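# Two Indicators or Three: Minimax Sample Complexity of Pure Latent Gaussian SEMs with Unequal Measurement Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of a DAG on $p$ latent Gaussian variables. Each variable is measured by a known block of $q$ pure indicators, with sparse unit-norm loadings and an unknown noise variance for every indicator. We assume bounded variances, $\ell_1$-bounded marginal precision matrices, edge weights at least $\beta\le 1/10$, and a precision gap $\gamma\le\beta^2$ between terminal and non-terminal vertices. Apart from one boundary sparsity level, we determine the minimax sample size up to constants. With equal latent noise variances, two strong indicators per variable require $\Theta(\beta^{-6}\log p)$ samples, whereas three require $\Theta(\beta^{-4}\log p)$. For dense loadings with a known strong indicator and at least three effective ones, the sample size passes through the regimes $\beta^{-4}\log p$, $(q^2\beta^{-4}\log p)^{1/3}$ and $\beta^{-3}\sqrt{q\log p}$ as $q$ grows. One polynomial-time algorithm attains all three. The lower bounds hold even when the graph consists of disjoint edges and its skeleton is known.

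## 1 Introduction

Questionnaire items and fMRI voxels measure hidden quantities with unequal and unknown reliability. This matters when causal directions are inferred by comparing latent variances, because variance attributed to a latent variable could belong to its measurement error.

[Anonymous (2026)] recover a fully directed latent DAG in two phases. They estimate the latent covariance by the spiked covariance method of [Long et al. (2026)], and then remove terminal vertices as in [Ghoshal and Honorio (2018)]. Their $\mathcal O(\log p)$ bounds take the first-phase error to be of order $\sqrt{\log p/n}$, so their gap condition asks for $n\gtrsim\gamma^{-2}\log p$. They leave minimax lower bounds open. Their model allows as few as two indicators per block. Its noise is described both as isotropic within blocks and as a general diagonal matrix. We take the diagonal form and ask what any method can achieve.

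For observed variables, [Gao et al. (2022)] give the optimal dependence on dimension and degree, and the term $\beta^{-4}\log p$ appears in [Daskalakis et al. (2025)]. [Zhang et al. (2026)] learn latent DAGs under a prespecified measurement structure, and [Zhang et al. (2022)] estimate principal subspaces under unequal noise. Classical factor analysis identifies a factor from three indicators, or from two indicators and a correlated factor [Anderson and Rubin (1956); Bollen (1989)]. To our knowledge, the cost of these two rules for orienting latent edges has not been determined.

We turn both rules into high-dimensional estimators and prove that together they are optimal under the assumptions of Section 3. When a strong indicator is known, the other indicators needed by the rules can be built from very poor estimates of the loadings. The matching lower bound compares two mixtures in which the known indicator has the same variance and the same covariances with its own block.

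Several ingredients are borrowed. The triad identity goes back to [Spearman (1927)]. The middle term of our rate adapts sparse quadratic functional estimation and testing [Baraud (2002); Collier et al. (2017); Liu et al. (2021)]. The term $s\log(1+q/s)$ is the sparse PCA detection threshold [Berthet and Rigollet (2013); Cai et al. (2015)]. The exponent $2/3$ also occurs in the moment estimators of [Kong and Valiant (2018)]. Controlling likelihood ratios through posterior overlaps is familiar from spiked matrix models [El Alaoui et al. (2020)].

## 2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{L_1}$ for the largest absolute column sum. The vector $\mathbf u_J$ equals $\mathbf u$ on $J$ and is zero elsewhere. A vertex set is *ancestral* if it contains the parents of its members. A vertex is *terminal* in a set if it has no child there.

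Fix $M\ge10$. Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $M$. Throughout, $p\ge2$ and
$$L=\log p,\qquad \psi(x)=s\log(1+x/s).$$
"With high probability" (whp) means with probability at least $1-p^{-K}$, for a sufficiently large constant $K$.

## 3 Main Results

We give the model and the identifiability condition, then the algorithm, and then the guarantees. All proofs are in Appendix A.

### 3.1 Model Definition

We observe $n$ independent copies of $(\mathbf x_1,\dots,\mathbf x_p)$, where
$$\mathbf z=\mathbf D\mathbf z+\boldsymbol\varepsilon_z,\qquad \mathbf x_i=\mathbf c_iz_i+\boldsymbol\varepsilon_i\in\mathbb R^q. \tag{1}$$
All noise coordinates are independent centered Gaussians with unknown variances. The support of $\mathbf D$ is a DAG $G$, and $\boldsymbol\Sigma=\operatorname{Cov}(\mathbf z)$ is nonsingular.

**Assumption 1 ($k$ effective indicators).** Let $k\in\{2,3\}$ and $k\le s\le q$. Each $\mathbf c_i$ is an $s$-sparse unit vector that retains squared norm at least $1/M$ after any $k-1$ entries are deleted. Indicator noise variances lie in $[0,M]$.

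A model is *marked* if also $c_{i1}^2\ge1/M$ for all $i$. The marker $x_{i1}$ plays the role of the reference indicator in confirmatory factor analysis. Its loading and noise variance are unknown.

### 3.2 Identifiability Condition

**Assumption 2.** Let $0<\beta\le1/10$ and $0<\gamma\le\beta^2$. Nonzero entries of $\mathbf D$ have magnitude at least $\beta$, and $\Sigma_{ii}\le M$. For every ancestral set $A$, the matrix $\boldsymbol\Omega^A=(\boldsymbol\Sigma_{AA})^{-1}$ satisfies $\|\boldsymbol\Omega^A\|_{L_1}\le M$ and
$$\Omega^A_{jj}\ge\Omega^A_{ii}+\gamma\quad\text{whenever $i$ is terminal in $A$ and $j\in A$ is not.}$$

The last two requirements are the CLIME regularity and gap conditions of [Anonymous (2026)]. Unit latent noise variances give the gap $\gamma=\beta^2$. Faithfulness is not assumed.

Assumption 2 implies $\Sigma_{ii}\ge1/M$. If $i$ is terminal in $A$, regressing $z_i$ on the rest of $A$ gives
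$$\Omega^A_{ij}=-D_{ij}\Omega^A_{ii}\quad(j\ne i),\qquad \Omega^A_{ii}\ge1/M. \tag{2}$$

Let $\mathcal M_k$ be the class of models satisfying both assumptions, and $\mathcal M_k^*$ its marked subclass.

**Lemma 1.** *Every non-isolated vertex $i$ has some $j\ne i$ with $|\Sigma_{ij}|\ge\beta/M^3$.*

### 3.3 Structure Learning Algorithm

The algorithm knows $k,s,\beta,M$ and uses two independent batches. In its description and analysis, $n$ is the even size of one batch, which changes only constants. We assume $n\ge CL$ and set $\epsilon_0=C\sqrt{L/n}$.

#### 3.3.1 Latent Covariance Matrix Estimation

A *probe* of block $i$ is a variable $y=\mathbf u^T\mathbf x_i$ with $\|\mathbf u\|\le1$. Its signal variance is $\Gamma=\langle\mathbf u,\mathbf c_i\rangle^2\Sigma_{ii}$. A pair of probes $(g,h)$ is *admissible* for $y$ if $g$ belongs to block $i$ and $y,g,h$ use pairwise disjoint indicators. Taking $h$ in block $i$ gives the three-indicator rule. Taking $h$ elsewhere gives the two-indicator rule.

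**Lemma 2 (Triads).** *Suppose $|\langle\mathbf u,\mathbf c_i\rangle|\gtrsim1$. Fix at most $Cp$ admissible pairs, with $S=\max|\operatorname{Cov}(g,h)|\ge C\epsilon_0$. Choose the pair with the largest absolute empirical covariance and set*
$$\widehat\Gamma=\frac{\widehat{\operatorname{Cov}}(y,g)\,\widehat{\operatorname{Cov}}(y,h)}{\widehat{\operatorname{Cov}}(g,h)}.$$
*Then whp $|\widehat\Gamma-\Gamma|\lesssim\epsilon_0/S$.*

Next let $J$ be a set of indicators of block $i$ not used by $y$, with data matrix $\mathbf X_J$. Let $\mathbf y\in\mathbb R^n$ hold the observations of $y$. Form $\mathbf y'$ by replacing each consecutive pair $(a,b)$ of entries by $(b,-a)$. Put
$$\mathbf W=\mathbf X_J^T\mathbf y/n,\qquad \mathbf W'=\mathbf X_J^T\mathbf y'/n,\qquad \nu^2=4M^2/n.$$

**Lemma 3 (Norms).** *With $\tau^2=2\nu^2\log(1+qL/s^2)$, whp*
$$\Big|\sum_{j\in J}\big[(W_j^2-\tau^2)_+-(W_j'^2-\tau^2)_+\big]-\|\operatorname{Cov}(\mathbf x_{i,J},y)\|^2\Big|\lesssim\epsilon_0+\frac{\psi(\sqrt{qL})}{n}.$$

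**Lemma 4 (Weak probes).** *In a marked block, compute $\mathbf W$ from $y=x_{i1}$ and all other indicators. Soft-threshold it at $c_0/\sqrt s$, for a small constant $c_0$, and normalize it to a unit vector $\widehat{\mathbf u}$. There is a constant $c_1>0$ such that, for each fixed $J\subseteq\{2,\dots,q\}$ with $\|\mathbf c_{i,J}\|^2\ge1/(16M)$, whp*
$$\langle\widehat{\mathbf u}_J,\mathbf c_i\rangle^2\gtrsim\omega:=\min\{1,(n/q)e^{c_1n/s}\}.$$

**Step 1 (first batch).** Choose a main probe $y_i$ and a list of admissible pairs for each block.

- *Marked models.* Take $y_i=x_{i1}$, and let $l$ maximize $|W_l|$. List $(\widehat{\mathbf u}^T\mathbf x_i,y_j)$ and $(x_{il},y_j)$ for all $j\ne i$. Also list $(\widehat{\mathbf u}_J^T\mathbf x_i,\widehat{\mathbf u}_{J'}^T\mathbf x_i)$ for $\lceil CL\rceil$ independent uniform bipartitions $(J,J')$ of $\{2,\dots,q\}$.
- *Unmarked models.* Among $s$-sparse unit vectors $\mathbf u_1,\dots,\mathbf u_k$ with disjoint supports, maximize $\min_{a\ne b}|\widehat{\operatorname{Cov}}(\mathbf u_a^T\mathbf x_i,\mathbf u_b^T\mathbf x_i)|$. Take $y_i=\mathbf u_1^T\mathbf x_i$ and $g_i=\mathbf u_2^T\mathbf x_i$. List $(g_i,y_j)$ for $j\ne i$, and also $(g_i,\mathbf u_3^T\mathbf x_i)$ if $k=3$.

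**Step 2 (second batch).** Declare $i$ isolated if $|\widehat{\operatorname{Cov}}(y_i,y_j)|\le c\beta$ for all $j\ne i$. For every other $i$, estimate the signal variance $\Gamma_i$ of $y_i$ by Lemma 2.

**Step 3 (second batch).** Let $I$ be the set of indicators used by $y_i$. Use Lemma 3 and the estimate of $\Gamma_i$ in the identity
$$\Sigma_{ii}=\frac{\|\operatorname{Cov}(\mathbf x_{i,I^c},y_i)\|^2}{\Gamma_i}+\begin{cases}\Gamma_i&\text{(marked)},\\[2pt] \Gamma_i\,\|\operatorname{Cov}(\mathbf x_{i,I},g_i)\|^2/\operatorname{Cov}(y_i,g_i)^2&\text{(unmarked)}.\end{cases} \tag{3}$$
Its two summands equal $\Sigma_{ii}\|\mathbf c_{i,I^c}\|^2$ and $\Sigma_{ii}\|\mathbf c_{i,I}\|^2$. For $i\ne j$, set
$$\widehat\Sigma_{ij}=\widehat{\operatorname{Cov}}(y_i,y_j)\big(\widehat\Sigma_{ii}\widehat\Sigma_{jj}/(\widehat\Gamma_i\widehat\Gamma_j)\big)^{1/2}. \tag{4}$$
The population value of (4) is $\Sigma_{ij}$ after sign flips of the latent variables. Such flips preserve $G$ and Assumption 2.

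#### 3.3.2 Sequential DAG Recovery

We use the peeling scheme of [Ghoshal and Honorio (2018)] with a variant of CLIME [Cai et al. (2011)]. Start with the set $A$ of non-isolated vertices. For each $i\in A$, let $\widehat{\boldsymbol\theta}_i$ minimize $\|\widehat{\boldsymbol\Sigma}_{AA}\boldsymbol\theta-\mathbf e_i\|_\infty$ subject to $\|\boldsymbol\theta\|_1\le M$. Choose $i$ with the smallest $\widehat\theta_{ii}$, and declare as its parents all $j\ne i$ with $|\widehat\theta_{ij}|>\beta/(2M)$. Remove $i$ and repeat.

**Lemma 5.** *If $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\infty<\gamma/(4M^3)$ on the non-isolated vertices, up to sign flips, then this procedure returns $G$.*

### 3.4 Finite-Sample Guarantees and Matching Lower Bounds

Define
$$n_\star=\frac{L}{\gamma^2\beta^{2(3-k)}}+\frac{\psi(\sqrt{qL})}{\gamma}+\psi(q_\star), \tag{5}$$
where
$$q_\star=q\ \text{ for }\mathcal M_k,\qquad q_\star=\min\Big\{\Big(\frac{q^2L}{\gamma^2}\Big)^{1/3},\ \frac{\sqrt{qL}}{\beta\gamma}\Big\}\ \text{ for }\mathcal M_k^*.$$

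**Theorem 1.** *If $n\ge Cn_\star$, the algorithm returns $G$ with probability at least $1-1/p$ on every model in the corresponding class. On $\mathcal M_k^*$ it runs in polynomial time.*

**Theorem 2.** *Suppose $s>k$ or $s=q$. If $1\le n\le cn_\star$, then every estimator, possibly randomized, satisfies*
$$\mathbb P(\widehat G=G)\le\exp(-p^{3/4}/800)$$
*on some model in the corresponding class. The hard models share a known skeleton of disjoint edges. When $\gamma=\beta^2$, their latent noise variances all equal one.*

Theorem 2 does not depend on nearly noiseless indicators. Adding independent unit noise to each indicator keeps the hard models in the class and cannot help an estimator.

The two entries of the minimum in $q_\star$ are the costs of the three-indicator and two-indicator rules. If the markers' noise variances were known, $\Gamma_i$ could be obtained by subtraction. The proof of Theorem 1 would then need only $n\gtrsim L/\gamma^2+\psi(\sqrt{qL})/\gamma$, for either $k$. In marked models, the rest of (5) is therefore the price of one unknown variance per block.

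### 3.5 Sample Complexity for Equal Variances

**Corollary 1.** *Restrict $\mathcal M_k^*$ to unit latent noise variances, take $\gamma=\beta^2$ and $s=q$, and let $p$ exceed an absolute constant. For $k=3$, the minimax sample size for success probability $2/3$ has order*
$$\begin{cases}\beta^{-4}\log p,& q\le\beta^{-4}\log p,\\ \beta^{-4/3}q^{2/3}(\log p)^{1/3},&\beta^{-4}\log p\le q\le\beta^{-10}\log p,\\ \beta^{-3}\sqrt{q\log p},& q\ge\beta^{-10}\log p.\end{cases}$$
*For $k=2$, the first value becomes $\beta^{-6}\log p$ and the first breakpoint becomes $\beta^{-7}\log p$.*

In particular, going from $q=k=2$ to $q=k=3$ saves a factor of order $\beta^{-2}$. In large dense blocks, a marker permits exact recovery with $n\ll q$, whereas $n\gtrsim q$ is necessary without one.

**Concluding Remarks.** The recovery theorem of [Anonymous (2026)] is conditional on an accurate latent covariance estimate, and our bounds do not contradict it. They show what that accuracy costs under diagonal noise, and that no choice of solver avoids the cost. We have not optimized the dependence on $M$ or treated gaps $\gamma>\beta^2$. The lower bound excludes $s=k<q$, and the unmarked estimator uses exhaustive search.

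## References

T. W. Anderson and H. Rubin. Statistical inference in factor analysis. *Third Berkeley Symposium*, 1956.

Anonymous. Provable guarantees for learning pure latent high-dimensional structural equation models. Submitted to ICLR 2027, 2026.

Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.

Q. Berthet and P. Rigollet. Optimal detection of sparse principal components in high dimension. *Annals of Statistics*, 2013.

K. Bollen. *Structural Equations with Latent Variables*. Wiley, 1989.

T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA*, 2011.

T. Cai, Z. Ma, and Y. Wu. Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields*, 2015.

O. Collier, L. Comminges, and A. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 2017.

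C. Daskalakis, V. Kandiros, and R. Yao. Learning Gaussian DAG models without condition number bounds. *ICML*, 2025.

A. El Alaoui, F. Krzakala, and M. Jordan. Fundamental limits of detection in the spiked Wigner model. *Annals of Statistics*, 2020.

M. Gao, W. M. Tai, and B. Aragam. Optimal estimation of Gaussian DAG models. *AISTATS*, 2022.

A. Ghoshal and J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*, 2018.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

H. Liu, C. Gao, and R. Samworth. Minimax rates in sparse, high-dimensional change point detection. *Annals of Statistics*, 2021.

H. Long, Q. Song, and J. Honorio. Provable guarantees for estimating covariances between latent variables with application to precision matrix estimation. *AISTATS*, 2026.

C. Spearman. *The Abilities of Man*. Macmillan, 1927.

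R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

A. Zhang, T. Cai, and Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. *Annals of Statistics*, 2022.

S. Zhang, Y. Chen, and I. Moustaki. Data-driven learning of directed acyclic graphs in Gaussian linear structural equation models with latent variables. arXiv:2610.27873, 2026.

## A Detailed Proofs

We use the following standard bound [Vershynin (2018)]. For a centered Gaussian vector in dimension $d$ with covariance $\mathbf V$, and $n\ge d+u$, the empirical covariance satisfies
$$\|\widehat{\mathbf V}-\mathbf V\|_{\rm op}\lesssim\|\mathbf V\|_{\rm op}\sqrt{(d+u)/n} \tag{6}$$
with probability at least $1-2e^{-u}$. Probes have variance at most $2M$. Hence the empirical covariance of two fixed probes has error at most $\epsilon_0$ whp.

### A.1 Proof of Lemma 1

Take an edge joining $i$ to some $j$. Let $A$ consist of the child of this edge and its ancestors. By (2), $|\Omega^A_{ji}|\ge\beta/M$. Since $(\boldsymbol\Omega^A\boldsymbol\Sigma_{AA})_{ji}=0$,
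$$\beta/M^2\le|\Omega^A_{ji}|\Sigma_{ii}\le M\max_{l\ne i}|\Sigma_{li}|.\qquad\square$$

### A.2 Proof of Lemma 2

Let $a$ and $b$ be the coefficients of $z_i$ in $y$ and $g$. Disjoint sets of indicators have independent noise, so
$$\operatorname{Cov}(y,g)=ab\Sigma_{ii},\quad \operatorname{Cov}(y,h)=a\operatorname{Cov}(z_i,h),\quad \operatorname{Cov}(g,h)=b\operatorname{Cov}(z_i,h).$$
The population ratio is thus $a^2\Sigma_{ii}=\Gamma$. The selected pair has $|\operatorname{Cov}(g,h)|\ge S-2\epsilon_0\ge S/2$. Since $|a|\gtrsim1$, $|b|\le1$ and $|\operatorname{Cov}(z_i,h)|\le M$, the other two covariances also have magnitude $\gtrsim S$. All three are therefore estimated with relative error $\mathcal O(\epsilon_0/S)$. $\square$

### A.3 Proof of Lemma 3

Condition on the sampled values of $z_i$ and $y$. The vectors $\mathbf y$ and $\mathbf y'$ are orthogonal and have equal length. Thus
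$$\mathbf W=\zeta\mathbf c_{i,J}+\boldsymbol\xi,\qquad\mathbf W'=\zeta'\mathbf c_{i,J}+\boldsymbol\xi', \tag{7}$$
where $\boldsymbol\xi,\boldsymbol\xi'$ are i.i.d. centered Gaussian vectors with independent coordinates. Whp $\|\mathbf y\|^2\le4Mn$, so these coordinates have variance at most $\nu^2$. Also whp $|\zeta-\operatorname{Cov}(z_i,y)|\le\epsilon_0$ and $|\zeta'|\le\epsilon_0$. The last bound holds because $2\zeta'$ is a difference of two empirical covariances of independent variables.

Write $\psi_0=\psi(\sqrt{qL})$. Then $\psi_0\gtrsim\min(s,\sqrt{qL})$, and so $\sqrt{sL}\lesssim\psi_0+L$.

On the support of $\mathbf c_{i,J}$, replacing each $(w^2-\tau^2)_+$ by $w^2$ changes the sum by at most $s\tau^2\le4\nu^2\psi_0$. Expand the squares using (7). Gaussian and Bernstein tail bounds show that the result is whp
$$\operatorname{Cov}(z_i,y)^2\|\mathbf c_{i,J}\|^2+\mathcal O\big(\epsilon_0+\nu^2(\sqrt{sL}+L)\big).$$
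The leading term is the target.

Off the support, $V_j=(\xi_j^2-\tau^2)_+/\nu^2$ satisfies $\mathbb P(V_j>u)\le\eta e^{-u/2}$, where $\eta=s^2/(s^2+qL)$. Hence $\mathbb EV_j^l\le\eta2^ll!$ for $l\ge1$. By Bernstein's inequality, whp
$$\Big|\sum_j(V_j-\mathbb EV_j)\Big|\lesssim\sqrt{q\eta L}+L\lesssim\psi_0+L.$$
The same holds for $\boldsymbol\xi'$, and the unknown means cancel in the difference. Finally, $\nu^2L\lesssim\epsilon_0$. $\square$

### A.4 Proof of Lemma 4

In (7), whp $\tfrac12M^{-3/2}\le|\zeta|\le2M$. Let $\mathbf a=\operatorname{soft}(\mathbf W)$ be the thresholded vector. Since $\|\mathbf c_i\|_1\le\sqrt s$, whp
$$\operatorname{sign}(\zeta)\langle\mathbf a_J,\mathbf c_i\rangle\ge|\zeta|\,\|\mathbf c_{i,J}\|^2-|\langle\boldsymbol\xi,\mathbf c_{i,J}\rangle|-c_0\gtrsim1,$$
provided $c_0$ is small and $n/L$ is large.

Soft thresholding is 1-Lipschitz, so $\|\mathbf a\|\le|\zeta|+\|\operatorname{soft}(\boldsymbol\xi)\|$. A standard normal $Z$ satisfies $\mathbb E(|Z|-u)_+^2\le e^{-u^2/2}$. Therefore $\mathbb E\|\operatorname{soft}(\boldsymbol\xi)\|^2\le q\nu^2e^{-c_1n/s}$, with $c_1=c_0^2/(8M^2)$. Gaussian concentration gives, whp,
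$$\|\mathbf a\|^2\lesssim1+(q/n)e^{-c_1n/s}+L/n\lesssim1/\omega.$$
Combining the two displays proves the claim. $\square$

### A.5 Proof of Lemma 5

Let $\epsilon$ be the covariance error, and suppose the current set $A$ is ancestral. The vector $\boldsymbol\Omega^A\mathbf e_i$ is feasible with objective at most $M\epsilon$. Hence $\|\boldsymbol\Sigma_{AA}\widehat{\boldsymbol\theta}_i-\mathbf e_i\|_\infty\le2M\epsilon$, and
$$\|\widehat{\boldsymbol\theta}_i-\boldsymbol\Omega^A\mathbf e_i\|_\infty\le2M^2\epsilon<\min\{\gamma/2,\beta/(2M)\}.$$
The selected vertex is terminal by the gap condition, and its parents are correct by (2). Removing it leaves an ancestral set. The initial set is ancestral, so induction completes the proof. $\square$

### A.6 Proof of Theorem 1

Let $S_i$ be the largest $|\operatorname{Cov}(g,h)|$ on the list of block $i$. We first show that whp every main probe has a coefficient of magnitude $\gtrsim1$ on its latent variable, and that
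$$n\gamma^2S_i^2\ge C'L\quad\text{for every non-isolated }i. \tag{8}$$
Here $C'$ can be made arbitrarily large by increasing the constant in the theorem.

*Unmarked models.* Sort the entries of $\mathbf c_i$ by decreasing magnitude and deal them cyclically into $k$ groups. By Assumption 1, each group has squared norm at least $1/(kM)$. The population optimum in Step 1 is therefore at least $1/(3M^2)$.

Apply (6) to all sets of $\min(2s,q)$ indicators. Whp the objective has uniform error $\lesssim\sqrt{(\psi(q)+L)/n}$. The selected vectors thus satisfy $|\langle\mathbf u_a,\mathbf c_i\rangle|\gtrsim1$ for all $a$. This gives $S_i\gtrsim1$ if $k=3$. If $k=2$, Lemma 1 gives $S_i\gtrsim\beta$. The first term of (5) yields (8).

*Marked models.* The claim about main probes holds by definition. Call a block *spread* if deleting its marker and any one other entry leaves squared norm at least $1/(2M)$. When $k=3$, every block is spread.

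If a block is not spread, some non-marker loading has square at least $1/(2M)$. Since $n\ge C(L+\log q)$ by (5), equation (7) gives $|c_{il}|\gtrsim1$ whp for the selected $l$. Lemma 1 gives $S_i\gtrsim\beta$, and (8) follows because $k=2$.

For a spread block, let $m_J,m_{J'}$ be the squared norms on the two sides of a random bipartition, and let $m$ be their sum. Then
$$m\,\mathbb E\min(m_J,m_{J'})\ge\mathbb E[m_Jm_{J'}]=\tfrac14\sum_{j\ge2}c_{ij}^2(m-c_{ij}^2)\ge\frac m{8M}.$$
Both sides are therefore at least $1/(16M)$ with probability at least $1/(8M)$. Whp some listed bipartition has this property. Lemmas 1 and 4 then give
$$S_i^2\gtrsim\omega^2+\beta^2\omega.$$

If $\omega=1$, the first term of (5) yields (8). Otherwise put $\tilde n=ne^{c_1n/(2s)}$. Since $(1+x)\log(1+x)\ge x$, the bound $n\ge C\psi(q_\star)$ with $C\ge2/c_1$ implies $\tilde n\ge Cq_\star$. Moreover,
$$n(\omega^2+\beta^2\omega)\ge\frac{\tilde n^3}{q^2}+\frac{\beta^2\tilde n^2}q.$$
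Whichever entry attains the minimum in $q_\star$, one of these terms is at least $C^2L/\gamma^2$. This proves (8).

*Second batch.* Condition on the first batch and the bipartitions. By Lemma 1 and $\epsilon_0\le c\beta$, Step 2 finds exactly the isolated vertices. For the others, Lemma 2 with (8), and Lemma 3 with (5), estimate every input of (3) and (4) within an arbitrarily small multiple of $\gamma$. All inputs are bounded, and all denominators and square-root arguments are bounded away from zero. Hence Lemma 5 applies. A union bound over $\mathcal O(p^2)$ events gives failure probability at most $1/p$.

The marked algorithm uses only empirical covariances, thresholding and $\mathcal O(p^2)$ linear programs. $\square$

### A.7 Proof of Theorem 2

Divide the vertices into $\lfloor p/2\rfloor$ fixed pairs, with one isolated unit-variance vertex if $p$ is odd. Orient each pair independently and uniformly. In the order (parent, child), its latent covariance is
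$$\begin{pmatrix}1&\beta\\ \beta&1+\gamma\end{pmatrix}.$$
The edge weight is $\beta$, and the latent noise variances are $1$ and $\sigma^2=1+\gamma-\beta^2\in[0.99,1]$. In any ancestral set, terminal precisions are $1$ or $1/\sigma^2$, and non-terminal precisions are $(1+\gamma)/\sigma^2$. Assumption 2 therefore holds. The standardized variables $w_i=z_i/\sqrt{\Sigma_{ii}}$ have the same joint law under both orientations.

Loadings will be drawn independently across blocks. The Bayes probability of orienting all pairs correctly is then a product over pairs. Since $\lfloor p/2\rfloor\ge p/3$, it suffices to show that one pair has Bayes error at least $p^{-1/4}/256$. We do this separately for each term of (5), using two lemmas.

**Lemma 6.** *Let $\mathbf Y=(\mathbf y_1,\mathbf y_2)\in\mathbb R^{n\times2}$ be observed or revealed. Suppose it has the same exchangeable law under both orientations, with $\mathbb E\|\mathbf y_i\|^2=n$. Given $\mathbf Y$, suppose the remaining data of the two blocks are independent. Let block $i$ have conditional law $P_i$ as a child and $Q_i$ as a parent, symmetrically in the labels. Put*
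$$\chi_i=\int\Big(\frac{dP_i}{dQ_i}\Big)^2dQ_i,\qquad\bar\chi=\mathbb E\big[\chi_1\mathbf 1\{\|\mathbf y_1\|^2\le4n\}\big].$$
*If $\bar\chi\le2p^{1/8}$, the Bayes error is at least $p^{-1/4}/256$.*

*Proof.* Hölder's inequality gives $\int\sqrt{dP_i\,dQ_i}\ge\chi_i^{-1/2}$. The event $E=\{\max_i\|\mathbf y_i\|^2\le4n\}$ has probability at least $1/2$. By Cauchy–Schwarz, applied twice, the Hellinger affinity between the two orientations is at least
$$\mathbb E\big[\mathbf 1_E(\chi_1\chi_2)^{-1/2}\big]\ge\frac{\mathbb P(E)^2}{\mathbb E[\mathbf 1_E(\chi_1\chi_2)^{1/2}]}\ge\frac1{4\bar\chi}.$$
By Le Cam's inequality, the Bayes error is at least a quarter of the squared affinity. $\square$

Let $\Pi(r,m)$ be the law of $\mathbf v=r^{-1/2}(\boldsymbol\theta_1,\dots,\boldsymbol\theta_r)$, where the $\boldsymbol\theta_j$ are independent and uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$. Unused coordinates are set to zero. Write $\Lambda=\log(em)$.

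**Lemma 7 (Posterior overlap).** *Let $0\le t\le T\le\Lambda/3$ and $\bar\omega=Te^{3T}/m$. Observe $\mathbf U\sim\mathcal N(\sqrt{rt}\,\mathbf v,\mathbf I)$ with $\mathbf v\sim\Pi(r,m)$. Let $R$ be the inner product of two conditionally independent posterior draws. Then*
$$\mathbb Ee^{\lambda R}\le e^{2\lambda\bar\omega}\quad(0\le\lambda\le rT),$$
$$\mathbb Ee^{\lambda R^2}\le e^{2\lambda\bar\omega^2}\Big(1-\frac{64\lambda}{r\Lambda}\Big)^{-1/2}\quad(0\le\lambda<r\Lambda/64).$$

*Proof.* The posterior factorizes, so $R$ is the average of $r$ independent copies of $B=\langle\boldsymbol\theta,\boldsymbol\theta'\rangle\in\{-1,0,1\}$. For one group with observation $\mathbf u$, let $\ell_{\boldsymbol\theta}=\exp(\sqrt t\langle\boldsymbol\theta,\mathbf u\rangle-t/2)$. Its prior average $\bar\ell$ is at least $e^{-t/2}$, by sign symmetry.

The two draws have joint probabilities $(2m)^{-2}\mathbb E_0[\ell_{\boldsymbol\theta}\ell_{\boldsymbol\theta'}/\bar\ell]$, where $\mathbb E_0$ refers to standard normal $\mathbf u$. The kernels $B$ and $B^2$ are positive semidefinite, so we may replace $1/\bar\ell$ by $e^{t/2}$ in upper bounds on their expectations. Since $\mathbb E_0\ell_{\boldsymbol\theta}\ell_{\boldsymbol\theta'}=e^{tB}$,
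$$0\le b_1:=\mathbb EB\le\frac{e^{t/2}\sinh t}m,\qquad b_2:=\mathbb EB^2\le\frac{e^{t/2}\cosh t}m.$$
For $0\le x\le T$,
$$\mathbb Ee^{xB}=1+b_1\sinh x+b_2(\cosh x-1)\le1+xe^x(b_1+xb_2)\le1+2x\bar\omega.$$
Taking $x=\lambda/r$ proves the first bound.

For the second, note that $b_2\le e^{1-\Lambda/2}$. If $|x|\le\Lambda/4$, then
$$\mathbb Ee^{xB}\le1+xb_1+\tfrac12b_2x^2e^{|x|}\le\exp(xb_1+2x^2/\Lambda).$$
If $|x|>\Lambda/4$, then $x(B-b_1)\le2|x|\le8x^2/\Lambda$. Hence $\mathbb Ee^{x(R-b_1)}\le e^{8x^2/(r\Lambda)}$ for all real $x$. Averaging over $x\sim\mathcal N(0,4\lambda)$ gives
$$\mathbb Ee^{2\lambda(R-b_1)^2}\le(1-64\lambda/(r\Lambda))^{-1/2}.$$
Conclude with $R^2\le2\bar\omega^2+2(R-b_1)^2$. $\square$

We also use the following consequence of $\sqrt{1+x}\,\log(1+x)\le x$:
$$0\le u\le c\psi(x),\quad c\le\frac1{2C}\quad\Longrightarrow\quad ue^{Cu/s}\le cx. \tag{9}$$

**(a) The terms $L/\gamma^2$ and $\psi(q_\star)$ in marked models.** Take $r=s-1$ and $m=\lfloor(q-1)/r\rfloor$. Then $r\asymp s$, $rm\asymp q$ and $r\Lambda\asymp\psi(q)$. Put $\alpha=\sqrt3/2$, and choose $\delta\in(0,2\gamma]$ with
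$$\frac{1-\delta}4+\frac3{4(1-\delta)}=1+\gamma. \tag{10}$$
This is possible because the left side equals $1$ at zero and is at least $1+\delta/2$.

Each block is $\mathbf x_i=(y_i/2,\mathbf h_i)$. With $\mathbf v_i\sim\Pi(r,m)$ and independent standard normal $e_i,\boldsymbol\xi_i$, set
$$\begin{aligned}\text{parent:}\quad&y_i=w_i,&&\mathbf h_i=\alpha\mathbf v_iw_i+\boldsymbol\xi_i,\\ \text{child:}\quad&y_i=\sqrt{1-\delta}\,w_i+\sqrt\delta\,e_i,&&\mathbf h_i=\alpha\mathbf v_iw_i/\sqrt{1-\delta}+\boldsymbol\xi_i.\end{aligned}$$
By (10), the loadings on $z_i$ have unit norm. The marker has squared loading at least $1/5$. Deleting $k-1$ entries leaves either the marker or at least half of the remaining squared norm. These models therefore lie in $\mathcal M_k^*$.

Under either orientation, $y_1,y_2$ have unit variances and the same correlation $b\in[0,\beta]$. Given their sampled values $\mathbf Y$, the two blocks are independent. This is the setting of Lemma 6.

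When vertex 1 is the child, $\mathbf h_1=\alpha\mathbf v_1(y_1+d)+\boldsymbol\xi_1$, where $d=w_1/\sqrt{1-\delta}-y_1$. With $\bar\delta=\delta/(1-\delta)\le3\gamma$, direct calculation gives
$$\operatorname{Var}(d)=\bar\delta,\qquad\operatorname{Cov}(d,y_1)=0,\qquad\operatorname{Cov}(d,y_2)=b\bar\delta,$$
and hence
$$\kappa:=\operatorname{Var}\big(\mathbb E[d\mid y_1,y_2]\big)=\frac{b^2\bar\delta^2}{1-b^2}\le18\beta^2\gamma^2. \tag{11}$$

Let $\mathbf H$ be the data matrix of $\mathbf h_1$, and let $\mathbf d\in\mathbb R^n$ hold the values of $d$. Put $\mathbf f=\mathbf y_1/\|\mathbf y_1\|$ and $\mathbf U=\mathbf H^T\mathbf f$, and decompose $\mathbf d=d_0\mathbf f+\mathbf d_\perp$ orthogonally. Under $Q_1$, the part of $\mathbf H$ orthogonal to $\mathbf f$ is independent standard noise. The posterior of $\mathbf v_1$ is thus that of Lemma 7, with $t=\alpha^2\|\mathbf y_1\|^2/r$.

By Bayes' formula, $dP_1/dQ_1$ is the average of
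$$\ell_0\exp\big(\alpha\mathbf d_\perp^T\mathbf H\mathbf v-\tfrac12\alpha^2\|\mathbf d_\perp\|^2\big),\qquad\ell_0=\exp\big(\alpha d_0\langle\mathbf v,\mathbf U-\alpha\|\mathbf y_1\|\mathbf v\rangle-\tfrac12\alpha^2d_0^2\big).$$
The average is over $\mathbf v$ from this posterior and, independently, $\mathbf d$ from its law given $\mathbf Y$. Square it using a second copy $(\mathbf v',\mathbf d')$, and integrate out the orthogonal noise. With $R=\langle\mathbf v,\mathbf v'\rangle$,
$$\mathbb E[\chi_1\mid\mathbf y_1]=\mathbb E\big[\ell_0\ell_0'\exp(\alpha^2R\langle\mathbf d_\perp,\mathbf d_\perp'\rangle)\mid\mathbf y_1\big].$$

After averaging over $\mathbf y_2$, the coordinate pairs of $(\mathbf d,\mathbf d')$ are i.i.d. centered Gaussian, with variances $\bar\delta$ and covariance $\kappa\le\bar\delta$. They are independent of $(\mathbf y_1,\mathbf U,\mathbf v,\mathbf v')$. By rotation invariance, the orthogonal parts form $n-1$ such pairs, independent of $(d_0,d_0')$. For one pair and $|x|\le1$,
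$$\mathbb Ee^{xdd'}=\big[(1-x(\kappa+\bar\delta))(1-x(\kappa-\bar\delta))\big]^{-1/2}\le e^{x\kappa+2x^2\bar\delta^2},$$
using $-\log(1-u)\le u+u^2$ for $|u|\le1/2$.

The pair $(\mathbf v,\mathbf U)$ has the joint law of a prior draw and its observation. The inner product in $\ell_0$ is therefore standard normal, and
$$\mathbb E\ell_0^4=\mathbb Ee^{6\alpha^2d_0^2}=(1-9\bar\delta)^{-1/2}.$$
Set $\lambda_1=(n-1)\alpha^2\kappa\le18n\beta^2\gamma^2$ and $\lambda_2=2n\bar\delta^2\le18n\gamma^2$. Since $\bar\delta\le0.03$, Hölder's inequality with four factors gives, conditionally on $\mathbf y_1$,
$$\mathbb E[\chi_1\mid\mathbf y_1]\le1.1\,\big(\mathbb Ee^{4\lambda_1R}\big)^{1/4}\big(\mathbb Ee^{4\lambda_2R^2}\big)^{1/4}. \tag{12}$$

Using only $|R|\le1$ gives $\bar\chi\le2e^{36n\gamma^2}$. Lemma 6 then covers $n\le cL/\gamma^2$.

Now suppose $n\le c\psi(q_\star)$. If $q_\star>q$, then $q<L/\gamma^2$ and $\psi(q_\star)\le q_\star\le L/\gamma^2$, which is the case just covered. So assume $q_\star\le q$.

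On the event $\|\mathbf y_1\|^2\le4n$ we have $t\le T:=3n/r$. For small $c$, the conditions $T\le\Lambda/3$, $4\lambda_1\le rT$ and $4\lambda_2\le r\Lambda/128$ all hold. By (9), $n\le cq_\star$ and $\bar\omega\le Ccq_\star/q$. Lemma 7 and (12) give
$$\log(\bar\chi/2)\le36n\gamma^2(\beta^2\bar\omega+\bar\omega^2)\le Cc^2\Big(\frac{\beta^2\gamma^2q_\star^2}q+\frac{\gamma^2q_\star^3}{q^2}\Big)\le2Cc^2L.$$
This is at most $L/8$ for small $c$, so Lemma 6 applies.

**(b) The term $L/(\beta^2\gamma^2)$ for $k=2$.** Use construction (a) with $\mathbf v_i=\mathbf e_1$ fixed. In a child block, reduce the noise variance of $h_{i1}$ to $1-\alpha^2\bar\delta$. The models lie in $\mathcal M_2^*$.

The residual $h_{11}-\alpha y_1$ is now standard normal and independent of $y_1$ under both orientations. For a parent, it is also independent of $y_2$. For a child, its squared correlation with $y_2-by_1$ is $\alpha^2\kappa$.

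The likelihood ratio of a standard bivariate normal with correlation $\rho$, against the independent one, has second moment $(1-\rho^2)^{-1}$. By (11),
$$\bar\chi\le(1-\alpha^2\kappa)^{-n}\le e^{36n\beta^2\gamma^2}.$$
Lemma 6 covers $n\le cL/(\beta^2\gamma^2)$.

**(c) The term $\psi(\sqrt{qL})/\gamma$.** If $s=q=k$, this term is $\mathcal O(L/\gamma^2)$ and is covered by (a). Otherwise $s>k$. Take $r=s-k$ and $m=\lfloor(q-k)/r\rfloor$, so again $r\asymp s$ and $rm\asymp q$.

Let $\mathbf a$ equal $k^{-1/2}$ on the first $k$ coordinates and zero elsewhere. Draw $\mathbf v_i\sim\Pi(r,m)$ on the other coordinates. A parent block is $\mathbf aw_i+\boldsymbol\xi_i$, and a child block is $(\mathbf a+\sqrt\gamma\,\mathbf v_i)w_i+\boldsymbol\xi_i$. These models lie in $\mathcal M_k^*$.

Reveal $y_i=w_i$. For independent prior draws $\mathbf v,\mathbf v'$, we have $\chi_1=\mathbb E\exp(\gamma\|\mathbf y_1\|^2\langle\mathbf v,\mathbf v'\rangle)$. Thus
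$$\bar\chi\le\Big(1+\frac{\cosh(4\gamma n/r)-1}m\Big)^r\le\exp\Big(\frac{C(\gamma n)^2e^{C\gamma n/s}}q\Big).$$
If $\gamma n\le c\psi(\sqrt{qL})$, then (9) bounds the exponent by $Cc^2L$, and Lemma 6 applies.

Since $\mathcal M_k^*\subseteq\mathcal M_k$, parts (a)–(c) also give the first two terms of (5) for $\mathcal M_k$.

**(d) The term $\psi(q)$ in unmarked models.** Draw $\mathbf c_1,\mathbf c_2\sim\Pi(s,\lfloor q/s\rfloor)$ independently, and give every indicator noise variance $4$. Assumption 1 holds because $s\ge k$. We compare each orientation with pure noise $\mathcal N(0,4\mathbf I)$.

Let $\mathbf C$ be the block loading matrix of the pair, and put $\boldsymbol\Delta=\mathbf C\boldsymbol\Sigma\mathbf C^T/4$, which has operator norm below $1/2$. Gaussian integration shows that the mixture likelihood ratio has second moment $\mathbb E\det(\mathbf I-\boldsymbol\Delta\boldsymbol\Delta')^{-n/2}$, where $\boldsymbol\Delta'$ is an independent copy.

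Put $R_i=\langle\mathbf c_i,\mathbf c_i'\rangle$. The nonzero eigenvalues of $\boldsymbol\Delta\boldsymbol\Delta'$ are those of
$$\tfrac1{16}\big(\boldsymbol\Sigma^{1/2}\operatorname{Diag}(R_1,R_2)\boldsymbol\Sigma^{1/2}\big)^2.$$
They lie in $[0,1/2]$ and sum to at most $R_1^2+R_2^2$. By Lemma 7 with $T=0$, the second moment is at most
$$\big(\mathbb Ee^{nR_1^2}\big)^2\le\big(1-64n/(s\Lambda)\big)^{-1}\le1.04$$
when $n\le c\psi(q)$. Each orientation is then within total variation $0.1$ of pure noise, so the Bayes error is at least $0.4$.

Finally, $n_\star$ is at most three times its largest term. Choosing the construction for that term proves the theorem. $\square$

### A.8 Proof of Corollary 1

The hard models have unit latent noise variances, so both theorems apply to the restricted class. For $s=q$ we have $\psi(x)\le x$ always, and $\psi(x)\asymp x$ when $x\le q$. Put $u=q/L$, so that
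$$q_\star=L\min\{u^{2/3}\beta^{-4/3},\,u^{1/2}\beta^{-3}\}.$$

Take $k=3$. If $u\le\beta^{-4}$, every term of (5) is at most the first, which is $L\beta^{-4}$. If $u\ge\beta^{-4}$, then $q_\star\le q$, and $q_\star$ dominates both $L\beta^{-4}$ and $Lu^{1/2}\beta^{-2}$. Hence $n_\star\asymp q_\star$. The two entries of the minimum meet at $u=\beta^{-10}$.

For $k=2$, the first term becomes $L\beta^{-6}$, which meets $q_\star$ at $u=\beta^{-7}$. $\square$
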